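# Chaos and Approximate Universality of Sampled-Data Synchronization on Compact Noncommutative Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how complicated the sampled-data synchronization law of McCarthy and Nielsen can be near the synchronized state. We consider $N$ agents with an unweighted, complete graph and a common order of multiplication. On a commutative group, the deadbeat gain $K=N$ freezes the errors after one step, wherever the law is defined. On every compact, connected, noncommutative matrix Lie group, we show that the same law approximately realizes every smooth, inward-pointing vector field on a ball. For all sufficiently large $N$ and every gain $K>N/2$, the Euler map of an arbitrarily small $C^r$ perturbation of the field occurs, modulo symmetry, on an exponentially attracting invariant manifold. The errors on this manifold are of order $1/N$, and the field is selected by the initial condition alone. For $K=N$ and large $N$, we deduce that an open set of initial conditions has a positive Lyapunov exponent, bounded below independently of $N$, and that on $\mathsf{SE}(3)$ the relative positions diverge exponentially from an open set of initial conditions.

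## 1 Introduction

Kinematic systems on matrix Lie groups can be discretized exactly, so their sampled-data controllers can be designed directly in discrete time. McCarthy and Nielsen [1], [2] used this to design a synchronization law in which each agent multiplies its relative errors together and moves by a $K$th root of the product. On a commutative group, the closed loop is linear in exponential coordinates, and on a complete graph the gain $K=N$ is locally deadbeat. Local stability extends to all groups by linearization.

The law has no evident Lyapunov function on a noncommutative group, and it is natural to ask what the network does when it fails to synchronize. The later global analysis [3], [4] concerns exponential Lie groups. These are solvable, so they exclude $\mathsf{SO}(3)$, $\mathsf{SU}(q)$ and $\mathsf{SE}(3)$, which model attitudes, quantum systems and rigid bodies.

Some failures of other consensus laws are known. Gradient laws on manifolds [5] can have stable unsynchronized equilibria [6], and consensus on spheres over directed graphs can have attracting rotations [7]. Richer behaviour is available when the model may be designed. Coupling functions can be chosen to produce prescribed cluster states [8] or chaos [9], and suitable networks of diffusively coupled systems are chaotic [10]. The realization of prescribed vector fields on invariant manifolds was developed for parabolic equations by Poláčik [11] and has been applied to networks with adjustable interactions [12]. In globally coupled chaotic maps, the partition of the units into clusters selects among many attractors [13].

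We show that the law of [1] approximately realizes arbitrary vector fields with nothing left to design. The group is any compact, connected, noncommutative matrix Lie group, the graph is complete and unweighted, and all agents multiply in the order $1,\dots,N$. The gain may be the deadbeat gain. For every sufficiently large $N$, the prescribed dynamics occur on an attracting manifold at a distance of order $1/N$ from synchronization. For the deadbeat gain, this order is optimal. To our knowledge, neither chaos nor a realization theorem has been established for this law. Our results are consistent with the local stability theorem of [1], whose neighbourhood may depend on $N$. We do not estimate how large $N$ must be.

The mechanism is the ordered product. When the agents form clusters, the list of their cluster labels spells a word, which every agent evaluates at every sampling instant. We prove, as a lemma, that such words can approximate any equivariant feedback near a generic configuration. This lemma has several precedents. Approximation by products of rotations is the basis of ensemble control [14], and words that are uniformly close to the identity were constructed in [15]. Self-correcting products are used to avoid inverses in [16]. Square roots of word maps are extracted by sums of conjugations, in the uniform topology, in [17, Section 6]. We use $C^r$ forms of the last two devices and give complete proofs.

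### 1.1 Notation and Terminology

Let $\mathbb N_N:=\{1,\dots,N\}$. We write $\|\cdot\|$ for the induced Euclidean norm of a matrix, and $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a tuple of matrices. The norm $\|F\|_{C^r}:=\sum_{|\alpha|\le r}\sup\|\partial^\alpha F\|/\alpha!$ is submultiplicative on matrix-valued functions. The principal matrix logarithm is $\operatorname{Log}$.

The group $\mathsf G$ is a connected matrix Lie group with Lie algebra $\mathfrak g$. If it is compact, then we choose a basis in which $\mathsf G\subset\mathsf U(q)$, so that $\operatorname{Ad}(\mathsf G)$ acts isometrically on $\mathfrak g$ and, componentwise, on $\mathfrak g^n$. We call $\mathsf G$ **simple** if it is compact and $\mathfrak g$ is simple. A map is **equivariant** if it commutes with conjugation by $\mathsf G$. For $u\in\mathfrak g$, let $u\mathbf 1:=(u,\dots,u)\in\mathfrak g^n$.

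A **trapping region** of a map $\Phi$ is a nonempty compact set $\mathcal U$, near which $\Phi$ is smooth, such that $\Phi(\mathcal U)\subset\operatorname{int}\mathcal U$.

## 2 Sampled-Data Realization Problem

Consider $N$ fully actuated agents $\dot X_i=X_i\Omega_i$, where $X_i\in\mathsf G$ and the inputs $\Omega_i\in\mathfrak g$ are held over a common sampling period $T$. The errors are $E_{ij}:=X_i^{-1}X_j$, and we write $\mathbf E(X):=(E_{12},\dots,E_{1N})$. The following assumption is in force throughout.

**Assumption 1.** The communication graph is complete and unweighted, and every agent multiplies its errors in the order $1,\dots,N$. ◀

The law of [1] is then $\Omega_i=\frac1{KT}\operatorname{Log}P_i$, and the closed loop $X^+=\Phi(X)$ is
$$
X_i^+=X_i\exp\Big(\frac1K\operatorname{Log}P_i\Big),\qquad P_i:=E_{i1}E_{i2}\cdots E_{iN}. \tag{1}
$$
It is well-defined when each $\operatorname{Log}P_i$ exists and lies in $\mathfrak g$, which is the case when $P_i$ is near $I$. The updated errors depend only on the current errors. The map $\Phi$ commutes with the action
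$$
(X_1,\dots,X_N)\mapsto(gX_1g',\dots,gX_Ng'),\qquad g,g'\in\mathsf G. \tag{2}
$$
We call an orbit of (2) a **shape**. On a compact group, the shape determines all distances $\|X_i-X_j\|$.

### 2.1 The Realization Problem

Let $B\subset\mathbb R^d$ be the closed unit ball. A vector field $f$ on $B$ is **inward** if $y^\top f(y)<0$ whenever $|y|=1$.

**Problem (Realization Near Synchronization).** Given a smooth inward vector field $f$, find, if possible, an open set of initial conditions of (1) from which the errors remain near $I$ and the network approaches an invariant manifold on which its shape approximately follows $\dot y=f(y)$.

Our main result solves this problem for all large networks. Its proof is completed in Section 6.

**Theorem 1.** *Let $\mathsf G$ be compact, connected and noncommutative, and let $d$ be a positive multiple of the dimension of a simple ideal of $\mathfrak g$. Let $f$ be a smooth inward vector field on $B\subset\mathbb R^d$, and fix an integer $r\ge1$ and $\varepsilon>0$. There exist $c\in(0,\varepsilon)$, $C>0$ and $N_0$ with the following property.*

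*For every $N\ge N_0$ and $K>N/2$, system (1) has a trapping region $\mathcal U\subset\mathsf G^N$, a compact, positively invariant submanifold with boundary $\mathcal M\subset\mathcal U$, and a smooth map $\Pi:\mathcal U\to B$ depending only on the errors, such that:*

*(a) On $\mathcal U$,*
$$
\frac1{CN}\le\max_{i,j}\|E_{ij}-I\|\le\frac CN,\qquad \max_i\|P_i-I\|<\varepsilon .
$$

*(b) Trajectories in $\mathcal U$ approach $\mathcal M$ uniformly exponentially fast.*

*(c) The restriction of $\Pi$ to $\mathcal M$ is a submersion onto $B$, each of whose fibres is a single shape. On $\mathcal M$, the variable $y=\Pi(X)$ satisfies*
$$
y^+=y+\frac{cN}K\,\tilde f(y),\qquad\|\tilde f-f\|_{C^r(B)}<\varepsilon. \tag{3}
$$

*Moreover, there are at least $e^{N/C}$ pairwise disjoint trapping regions with these properties.*

**Remark 1.** The condition on $d$ is no restriction, because a field of lower dimension can be extended by strongly contracting linear coordinates. For $K=N$, the step in (3) is independent of $N$. Since the theorem holds for all large $N$, any finite list of vector fields is approximately realized in one and the same network. ▲

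In Section 7 we deduce the following.

**Theorem 2.** *Let $\mathsf G$ be compact, connected and noncommutative, and let $K=N$. There exist $\chi,C>0$ such that, for all sufficiently large $N$, there is a nonempty open set $\mathcal C$ in the tangent bundle of $\mathsf G^N$, invariant under positive scaling of tangent vectors, with the following property. For $(X,\xi)\in\mathcal C$, the trajectory of $X$ is defined for all forward time, satisfies $\|E_{ij}-I\|\le C/N$, and*
$$
\liminf_{k\to\infty}\frac1k\log\big|D(\mathbf E\circ\Phi^k)(X)\,\xi\big|\ge\chi .
$$

## 3 Preliminaries

In this section, $\mathsf G$ is simple and $m:=\dim\mathfrak g$.

### 3.1 Sums of Adjoint Operators

The complexification of $\mathfrak g$ is simple, so the adjoint representation is absolutely irreducible. By Burnside's theorem, $\operatorname{Ad}(\mathsf G)$ spans $\operatorname{End}\mathfrak g$. By Schur's lemma, normalized Haar measure satisfies
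$$
\int\operatorname{Ad}(\gamma)\,d\gamma=0,\qquad\int\operatorname{Ad}(\gamma)R\operatorname{Ad}(\gamma)^{-1}d\gamma=\frac{\operatorname{tr}R}mI,\quad R\in\operatorname{End}\mathfrak g. \tag{4}
$$
These integrals are limits of finite averages with equal weights.

**Lemma 1.** *Every element of $\operatorname{End}\mathfrak g$ is a finite sum $\sum_i\operatorname{Ad}(\gamma_i)$ with $\gamma_i\in\mathsf G$.*

*Proof.* The differential of $\operatorname{Ad}$ at $\gamma$ has image $\operatorname{ad}(\mathfrak g)\operatorname{Ad}(\gamma)$. These images span a nonzero two-sided ideal, hence all of $\operatorname{End}\mathfrak g$. Thus, for some $k$, the sum of $k$ adjoint operators is a submersion at some point, and its image contains a Frobenius ball with some centre $R_0$ and radius $\rho>0$. By left multiplication, the image contains the ball of radius $\rho$ about every $\operatorname{Ad}(\gamma)R_0$.

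By (4), for arbitrarily large $l$ there are $\gamma_1,\dots,\gamma_l$ with $|\sum_i\operatorname{Ad}(\gamma_i)R_0|<l\rho/2$. Sums of $kl$ terms therefore cover the ball of radius $l\rho/2$ about zero. ∎

### 3.2 Products of Exponentials

A **word** is a nonempty finite sequence $\beta=(b_1,\dots,b_\ell)$ in $\mathbb N_n$. It defines the equivariant map
$$
W_\beta:\mathfrak g^n\to\mathsf G,\qquad W_\beta(z):=e^{z_{b_1}}\cdots e^{z_{b_\ell}}.
$$
Inverses are not allowed, because the products $P_i$ contain no negative powers of the errors.

**Definition 1.** Points $z^1,\dots,z^n\in\mathfrak g^n$ are **admissible** if $\exp$ is nonsingular at every component $z^a_b$, and the tuples $(W_\beta(z^1),\dots,W_\beta(z^n))$, over all words $\beta$, are dense in $\mathsf G^n$.

Let $\mathcal V:=\{v\in\mathfrak g^n:v_1=0\}$. We regard $v\in\mathcal V$ as a configuration of $n$ clusters, and $v-v_a\mathbf 1$ as this configuration seen from cluster $a$.

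**Lemma 2.** *Let $n\ge3$. For almost every $v\in\mathcal V$, the components of $v$ are distinct and generate $\mathfrak g$, and the points $z^a:=v-v_a\mathbf 1$ are admissible.*

*Proof.* We use three genericity facts.

- The analytic map $\exp$ is nonsingular at zero, hence almost everywhere.
- For almost every $A\in\mathfrak g$, the closed group generated by $e^A$ contains $e^{\mathbb RA}$. Indeed, by Kronecker's theorem, there are only countably many exceptions on each line through zero.
- A semisimple Lie algebra is generated by two elements [18]. The pairs that do not generate form a proper algebraic set, so almost every pair generates.

For each $a$, the map $v\mapsto(v_b-v_a)_{b\ne a}$ is a linear isomorphism of $\mathcal V$ onto $\mathfrak g^{n-1}$. For almost every $v$, these facts therefore apply to the components of every $z^a$.

The closure $\mathsf H$ of the tuples in Definition 1 is a closed subsemigroup of a compact group, hence a group. By the last two facts, it projects onto each factor. Let $\mathsf H_a$ be the kernel of its $a$th projection. For $a'\ne a$, the $a'$th projection of $\mathsf H_a$ is a closed normal subgroup of $\mathsf G$. The one-letter word $(a)$ shows that it contains $e^{v_a-v_{a'}}$, so it has positive dimension and equals $\mathsf G$.

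An iterated commutator of all the $\mathsf H_a$ with $a\ne a'$ lies in the $a'$th factor. It projects onto that factor, because $[\mathsf G,\mathsf G]=\mathsf G$. Thus $\mathsf H=\mathsf G^n$. ∎

**Lemma 3.** *Let $z^1,\dots,z^n$ be admissible and let $r\ge1$. There are compact, $\operatorname{Ad}$-invariant neighbourhoods $\mathcal O_a$ of the points $z^a$ with the following property. For every smooth equivariant $F:\mathfrak g^n\to\mathfrak g$ and every $\eta>0$, some word $\beta$ beginning with $1,2,\dots,n$ satisfies*
$$
\|W_\beta-\exp F\|_{C^r(\mathcal O_a)}<\eta,\qquad a\in\mathbb N_n.
$$

*Proof.* See Appendix. ∎

It is essential that the neighbourhoods depend on neither $F$ nor $\eta$.

## 4 The Deadbeat Gain on Generalized Cylinders and Near the Identity

Two elementary observations delimit Theorem 1. The first shows that noncommutativity is necessary. It concerns connected commutative groups, which are called generalized cylinders in [1].

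**Proposition 1.** *Let $\mathsf G$ be commutative and let $K=N$. Along any trajectory, $E_{ij}[k]=E_{ij}[1]$ for all $k\ge1$ for which the trajectory is defined.*

*Proof.* We have $(X_i^+)^N=X_i^NP_i=\prod_jX_j$, which is independent of $i$. Hence so is $P_i^+=(X_i^+)^{-N}\prod_jX_j^+$. From the second step onward, all agents are multiplied by a common element, which does not change the errors. ∎

The second shows that the distance $1/N$ has the optimal order.

**Proposition 2.** *Let $\mathsf G$ be compact and let $K=N$. There is $c_0>0$, independent of $N$, such that $\max_{i,j}\|E_{ij}[0]-I\|\le c_0/N$ implies $E_{ij}[k]\to I$.*

*Proof.* By (2), take $X_1=I$. Write $X_j=e^{A_j}$, $\rho:=\max_j\|A_j\|$ and $\bar A:=\frac1N\sum_jA_j$. If $N\rho$ is small, then expanding the product gives
$$
\operatorname{Log}P_i=N(\bar A-A_i)+O(N^2\rho^2),\qquad X_i^+=I+\bar A+O(N\rho^2),
$$
with constants independent of $N$. Thus $N\rho^+=O((N\rho)^2)$, and the claim follows by iteration. ∎

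## 5 Realization on Simple Lie Groups

In this section, we prove Theorem 1 for simple $\mathsf G$. Let $n:=2+d/m$, and fix $v^\star\in\mathcal V$ as in Lemma 2. The points $z^a=v^\star-v_a^\star\mathbf 1$ have distinct $\operatorname{Ad}$-orbits, because the only zero component of $z^a$ is the $a$th. We shrink the sets $\mathcal O_a$ of Lemma 3 so that they are disjoint.

### 5.1 The Target Feedback

The components of $v^\star$ generate $\mathfrak g$, so its stabilizer in $\operatorname{Ad}(\mathsf G)$ is trivial. The normal space to its orbit in $\mathcal V$ therefore has dimension $(n-2)m=d$. Let $\iota$ be a linear isomorphism of $\mathbb R^d$ onto this space. If $\|\iota\|$ is small, then, by the tubular neighbourhood theorem,
$$
(A,y)\mapsto A(v^\star+\iota y),\qquad A\in\operatorname{Ad}(\mathsf G),\quad|y|<3,
$$
is a diffeomorphism onto an open subset of $\mathcal V$. Let $\varpi$ be the $y$-component of its inverse, and define
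$$
\mathcal T:=\varpi^{-1}(B),\qquad\mathcal Z_a:=\{(u,v)\in\mathfrak g\times\mathcal T:|u-v_a|\le\rho_1\}.
$$
We fix $\|\iota\|$ and $\rho_1\in(0,1)$ so small that $v-u\mathbf 1\in\operatorname{int}\mathcal O_a$ on $\mathcal Z_a$, and
$$
|v_a-v_b|>2\rho_1,\qquad v\in\mathcal T,\quad a\ne b. \tag{5}
$$

Extend $f$ smoothly, with support in $|y|<2$. Define a smooth equivariant vector field $V$ on $\mathcal V$ by $V(A(v^\star+\iota y)):=A\iota f(y)$, and by zero outside the tube. Using invariant cutoff functions, choose a smooth, compactly supported, equivariant $F:\mathfrak g^n\to\mathfrak g$ that equals $V_a(z-z_1\mathbf 1)+z_a$ on $\mathcal O_a$. On $\mathcal Z_a$, we then have
$$
F(v-u\mathbf 1)=V_a(v)+v_a-u=:F_a(u,v). \tag{6}
$$
Under this feedback, an agent at $u$ moves with the velocity prescribed for cluster $a$, and is also drawn toward that cluster.

Since $f$ is inward, there are $\theta_0,\varepsilon_0>0$ such that
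$$
|y+\theta(f(y)+e)|<1\quad\text{for }y\in B,\ |e|\le\varepsilon_0,\ 0<\theta\le\theta_0. \tag{7}
$$
Fix $\sigma>0$ with $2\sigma\le\min\{1,\theta_0,\varepsilon\}$. We take it so small that $\|e^{\sigma F}-I\|<\varepsilon$ everywhere, and that $\sigma F$ takes values in an open ball of $\mathfrak g$ on which $\operatorname{Log}$ inverts $\exp$.

### 5.2 Encoding a Word in the Initial Condition

Let $\beta=(b_1,\dots,b_\ell)$ begin with $1,\dots,n$, and let $0<\delta\le\rho_1$. Both are chosen in Lemma 4. Put
$$
\tau:=\frac{\ell+\delta}N,\qquad M:=\lfloor1/\tau\rfloor,\qquad s:=N-M\ell,\qquad c:=\frac\sigma{\ell+\delta},\qquad\theta:=\frac{cN}K.
$$
For large $N$ and $K>N/2$,
$$
\delta\le\tau s\le\delta+\tau\ell,\qquad\tau\theta=\sigma/K,\qquad0<\theta<2\sigma. \tag{8}
$$

Divide the first $M\ell$ agents into $\ell$ consecutive blocks of $M$ agents, and give each agent $j$ in block $k$ the label $\kappa(j):=b_k$. Give the last $s$ agents arbitrary labels in $\mathbb N_n$. Agent $i_a:=(a-1)M+1$ has label $a$, and $i_1=1$. Near synchronization, we use $X_1$ and the coordinates
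$$
u_j:=\tau^{-1}\operatorname{Log}E_{1j},\qquad v:=(u_{i_1},\dots,u_{i_n})\in\mathcal V,\qquad\omega_j:=u_j-v_{\kappa(j)}.
$$
The offsets $\omega_{i_a}$ vanish identically. Define
$$
\mathcal U:=\{v\in\mathcal T,\ \max_j|\omega_j|\le\delta\},\qquad\mathcal M:=\{v\in\mathcal T,\ \omega=0\},\qquad\Pi(X):=\varpi(v),
$$
where $X_1\in\mathsf G$ is arbitrary. On $\mathcal U$, the $u_j$ are bounded independently of $N$, so these coordinates are valid for large $N$.

**Lemma 4.** *For every $\eta>0$, there exist $\beta$, $\delta$ and $N_0$ such that the following holds for all $N\ge N_0$, all $K>N/2$ and all labels of the last $s$ agents. On $\mathcal U$, we have $\|P_i-I\|<\varepsilon$ and*
$$
u_j^+=u_j+\theta\,\Psi_\omega(u_j,v),\qquad j\in\mathbb N_N, \tag{9}
$$
*where the smooth function $\Psi_\omega$ does not depend on $j$, and $\|\Psi_\omega-F_a\|_{C^r(\mathcal Z_a)}\le\eta$ for every $a$ and every fixed $\omega$.*

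*Proof.* Fix $\omega$, and define the ordered product
$$
P(u,v):=\prod_{j=1}^Ne^{-\tau u}\,e^{\tau(v_{\kappa(j)}+\omega_j)},
$$
so that $P_i=P(u_i,v)$. We estimate it in $C^r(\mathcal Z_a)$. The implied constants may depend on $\beta$, but not on $\delta$, $N$, $K$, $\omega$ or the free labels.

The $j$th factor differs from $\exp(\tau(v_{\kappa(j)}-u))$ by $O(\tau\delta+\tau^2)$, and both have norm $1+O(\tau)$. Since $N\tau\le\ell+1$, replacing the factors one at a time changes the product by $O(\delta+\tau)$. After this replacement, the first $M\ell$ factors multiply to $W_\beta(M\tau(v-u\mathbf 1))$, where $M\tau=1+O(\tau)$. The others multiply to $I+O(\tau s)$. By (8),
$$
P(u,v)=W_\beta(v-u\mathbf 1)+O(\delta+\tau).
$$
Choose $\beta$ by applying Lemma 3 to $\sigma F$, then take $\delta$ small and $N_0$ large. By (6), this makes $P$ arbitrarily close to $\exp(\sigma F_a)$. Hence $\|P-I\|<\varepsilon$, and $\Lambda:=\sigma^{-1}\operatorname{Log}P$ is $\mathfrak g$-valued and arbitrarily close to $F_a$ in $C^r(\mathcal Z_a)$.

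By (1) and (8),
$$
E_{1j}^+=e^{-\tau\theta\Lambda(0,v)}\,e^{\tau u_j}\,e^{\tau\theta\Lambda(u_j,v)}.
$$
For bounded $\theta,u,A,A'$ and small $\tau$, the function
$$
\tau^{-1}\operatorname{Log}\big(e^{-\tau\theta A}e^{\tau u}e^{\tau\theta A'}\big)-u-\theta(A'-A)
$$
is analytic, and it vanishes when $\tau=0$ and when $\theta=0$. It is therefore $\tau\theta$ times an analytic function. Thus (9) holds with
$$
\Psi_\omega(u,v)=\Lambda(u,v)-\Lambda(0,v)+O(\tau)
$$
in $C^r$, uniformly in $\theta\in(0,1]$. Finally, $(0,v)\in\mathcal Z_1$ and $F_1(0,v)=V_1(v)=0$, so $\Lambda(0,v)$ is arbitrarily small in $C^r$. ∎

### 5.3 The Closed-Loop Dynamics

**Proposition 3.** *Theorem 1 holds when $\mathsf G$ is simple.*

*Proof.* Apply Lemma 4 with $\eta$ small. The implied constants below depend only on the data fixed in Section 5.1.

If $\kappa(j)=a$, then (9) gives
$$
\omega_j^+=\omega_j+\theta\big(\Psi_\omega(v_a+\omega_j,v)-\Psi_\omega(v_a,v)\big).
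$$
By (6), $\partial_u\Psi_\omega=-I+O(\eta)$. Hence, for small $\eta$,
$$
|\omega_j^+|\le(1-\theta/2)\,|\omega_j|. \tag{10}
$$

Applying (9) to the agents $i_a$ gives $v^+=v+\theta(V(v)+e(v))$. For fixed $\omega$, the $\mathcal V$-valued function $e$ satisfies $\|e\|_{C^r(\mathcal T)}=O(\eta)$. With $y=\varpi(v)$, the definition of $V$ gives $\varpi(v+\theta V(v))=y+\theta f(y)$ exactly, and this point lies in $B$ by (7). Therefore,
$$
y^+=y+\theta\big(f(y)+\tilde e(v)\big),\qquad\tilde e(v):=\int_0^1D\varpi\big(v+\theta V(v)+t\theta e(v)\big)\,e(v)\,dt, \tag{11}
$$
and $\|\tilde e\|_{C^r(\mathcal T)}=O(\eta)$.

For small $\eta$, equations (7), (10) and (11) show that $\mathcal U$ is a trapping region and that $\mathcal M$ is positively invariant. Property (b) follows from (10). Property (a) follows from Lemma 4, the boundedness of the $u_j$, and (5).

The action (2) moves $X_1$ arbitrarily and replaces $v$ by $\operatorname{Ad}(g')^{-1}v$. Thus each fibre of the submersion $\Pi|_{\mathcal M}$ is a single shape. Since $\Phi$ commutes with (2), on $\mathcal M$ the value of $y^+$ depends only on $y$. Setting $\omega=0$ and $\tilde f(y):=f(y)+\tilde e(v^\star+\iota y)$ proves (c).

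The last $s$ agents can be labelled in $n^s$ ways, and $s\ge\delta N/(\ell+\delta)$ by (8). By (5) and $\delta\le\rho_1$, different labellings give disjoint sets $\mathcal U$. ∎

## 6 General Compact Lie Groups

We now place the prescribed dynamics in one simple ideal, and let the remaining directions synchronize.

*Proof of Theorem 1.* We may assume that $\varepsilon$ is small. Write $\mathfrak g=\mathfrak h\oplus\mathfrak h'$, where $\mathfrak h$ is the given simple ideal and $\mathfrak h'$ is its orthogonal complement, so that $[\mathfrak h,\mathfrak h']=0$. By Weyl's theorem, the connected subgroup $\mathsf H$ with Lie algebra $\mathfrak h$ is compact. Apply Proposition 3 to $\mathsf H$, with $\varepsilon/2$ in place of $\varepsilon$.

Write $\operatorname{Log}E_{1j}=A_j+A_j'$, with $A_j\in\mathfrak h$ and $A_j'\in\mathfrak h'$. Then $P_i=P_i(A)P_i(A')$, and the two factors commute. While both are near $I$, their logarithms add, so $A$ and $A'$ evolve independently under the error dynamics of (1). The linearization of the $A'$-dynamics at zero is
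$$
(A_j')^+=A_j'+\frac1K\sum_l(A_l'-A_j')-\frac1K\sum_lA_l'=\Big(1-\frac NK\Big)A_j'.
$$
Since $K>N/2$, every sufficiently small closed ball $B'$ about $A'=0$ is contracted exponentially to zero. Choose its radius to be at most $1/N$, and so small that $\|P_i(A')-I\|<\varepsilon/2$ on $B'$.

Let $\mathcal U$ consist of the states for which $A$ is the logarithmic error of a state in the trapping region for $\mathsf H$, and $A'\in B'$. Define $\mathcal M$ in the same way from the invariant manifold for $\mathsf H$, with $A'=0$. Let $\Pi$ be the same function of $A$ as before. The groups $\operatorname{Ad}(\mathsf G)$ and $\operatorname{Ad}(\mathsf H)$ induce the same transformations of $\mathfrak h$, so the fibres of $\Pi|_{\mathcal M}$ are again shapes. The remaining assertions carry over, after increasing $C$. ∎

## 7 Sensitive Dependence on Initial Conditions

We realize a hyperbolic flow and show that its expansion persists on an open subset of $\mathsf G^N$. We use indefinite quadratic forms, in the manner of [19].

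*Proof of Theorem 2.* By the decoupling in Section 6, it suffices to treat simple $\mathsf G$.

*The vector field.* Let $d\ge7$ be a multiple of $m$. The suspension of a hyperbolic automorphism of the two-torus is an Anosov flow on a closed three-manifold $Y$ [20]. Embed $Y$ in the interior of $B$. On a tubular neighbourhood of $Y$, let $f$ be the lift of the Anosov field by a metric connection on the normal bundle, minus the radial field. Extend $f$ to an inward field on $B$, and let $\phi_t$ be its flow.

Near $Y$, the flow contracts the distance to $Y$. Along $Y$, there is a continuous invariant splitting $\mathbb R^d=\mathcal S^u\oplus\mathcal S^{cs}$, such that $D\phi_t$ expands $\mathcal S^u$ exponentially and is bounded on $\mathcal S^{cs}$ for $t\ge0$. Choose $\mu>1$, and then $t_0>0$, such that $D\phi_{t_0}$ multiplies squared lengths by less than $\mu$ on $\mathcal S^{cs}$ and by more than $\mu$ on $\mathcal S^u$.

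Extend the quadratic form $Q(\xi):=|\xi^u|^2-|\xi^{cs}|^2$ continuously from $Y$ to $B$. For a sufficiently thin closed tube $\mathcal N\subset\operatorname{int}B$ about $Y$, the map $\psi=\phi_{t_0}$ satisfies
$$
\psi(\mathcal N)\subset\operatorname{int}\mathcal N,\qquad\psi^*Q-\mu Q\ \text{ is positive definite on }\mathcal N. \tag{12}
$$
These conditions are open in the $C^1$ topology.

Apply the construction of Section 5 with $r=2$ and $K=N$, and put $k_0:=\lfloor t_0/c\rfloor$. Gronwall's inequality, applied to the flow and its variational equation, shows that $(\mathrm{id}+c\tilde f)^{k_0}\to\phi_{t_0}$ in $C^1(B)$ as $\varepsilon\to0$, uniformly in $N$. Fix $\varepsilon$ so that (12) holds for $\psi=(\mathrm{id}+c\tilde f)^{k_0}$. Neither $\mu$ nor $k_0$ depends on $N$.

*The lift to the network.* Let $\mathcal M':=\mathcal M\cap\Pi^{-1}(\mathcal N)$. For a field of quadratic forms $q$, write $\mathcal Dq:=(\Phi^{k_0})^*q-\mu q$. We use three continuous fields of forms near $\mathcal M'$, whose stated properties hold at points of $\mathcal M'$.

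- The tangent space to the shape of $X$ consists of the vectors $(AX_i+X_iA')_i$, with $A,A'\in\mathfrak g$. The pair $(A,A')$ is unique, because $\operatorname{Ad}(\mathsf G)$ acts freely on $\mathcal T$. Let $Q_0(\xi):=|A|^2+|A'|^2$, where $(A,A')$ represents the orthogonal projection of $\xi$ onto this space. Since $\Phi$ commutes with (2), $\mathcal D(-Q_0)=(\mu-1)Q_0$ on this space, where it is positive definite.
- Let $Q_1:=\Pi^*Q$. By (12), the restriction of $\mathcal DQ_1$ to $T\mathcal M$ is positive semidefinite, and its kernel is the tangent space to the shape.
- Let $Q_2:=\sum_j|d\omega_j|^2$. Differentiating (10) gives $(\mu-1)Q_2\le\mathcal D(-Q_2)\le\mu Q_2$. Thus $\mathcal D(-Q_2)$ is positive semidefinite, with kernel $T\mathcal M$.

A positive semidefinite form becomes positive definite when we add a small positive multiple of a form that is positive definite on its kernel. This holds uniformly over the compact set $\mathcal M'$. Applying it twice, we find that
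$$
\hat Q:=Q_1-\alpha_0Q_0-\alpha_2Q_2
$$
has $\mathcal D\hat Q$ positive definite at all points of $\mathcal M'$, for $\alpha_0>0$ small and then $\alpha_2$ large. For small $\alpha_0$, the form $\hat Q$ is also positive on some vector of $T\mathcal M$ lying over $\mathcal S^u$.

By continuity and (10), for small $\delta'>0$, the map $\Phi^{k_0}$ sends
$$
\mathcal U':=\Pi^{-1}(\mathcal N)\cap\{\max_j|\omega_j|\le\delta'\}
$$
into itself, and $\mathcal D\hat Q$ is positive definite on $\mathcal U'$. The set $\mathcal C:=\{(X,\xi):X\in\operatorname{int}\mathcal U',\ \hat Q(\xi)>0\}$ is open and nonempty. On it,
$$
Q_1(D\Phi^{lk_0}\xi)\ge\hat Q(D\Phi^{lk_0}\xi)\ge\mu^l\hat Q(\xi),\qquad l\ge0.
$$
Thus $|D(\Pi\circ\Phi^{lk_0})\xi|$ is at least a positive multiple of $\mu^{l/2}$. For $0\le k<k_0$, the map $\Pi\circ\Phi^k$ is a function of the errors with bounded derivative on $\mathcal U$. The theorem follows, with $\chi=(\log\mu)/(2k_0)$. ∎

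## 8 Examples

### 8.1 Stable Formations on $\mathsf{SO}(3)$

Identify $\mathfrak{so}(3)$ with $\mathbb R^3$, and let $K=N$ and $f(y)=-y$. For small $\varepsilon$, the map (3) is a contraction of $B$. On $\mathcal U$, we have $y^+=y+c\tilde f(y)+O(|\omega|)$, so by (10) its fixed point is an exponentially stable shape of the whole network.

The configuration $v^\star$ can be chosen from a dense set, and the tube $\mathcal T$ can be arbitrarily thin. Thus every configuration of $n\ge3$ points in $\mathbb R^3$ occurs, up to a similarity and an arbitrarily small relative error, as an exponentially stable formation of rotation vectors in every sufficiently large network.

### 8.2 Divergence on $\mathsf{SE}(3)$

For rigid bodies, sensitive dependence of the attitudes becomes instability of the positions.

**Corollary 1.** *Let $\mathsf G=\mathsf{SE}(3)$ and $K=N$, and write $X_i=(R_i,p_i)$. There exist $\chi,C>0$ such that, for all sufficiently large $N$, there is a nonempty open set of initial conditions from which (1) is defined for all forward time, $\|R_i^\top R_j-I\|\le C/N$ at every step, and*
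$$
\liminf_{k\to\infty}\frac1k\log\max_j|p_j[k]-p_1[k]|\ge\chi.
$$
*This set contains states with arbitrarily small relative positions.*

*Proof.* Let $\hat p$ be the skew-symmetric matrix associated with $p\in\mathbb R^3$. The map $(R,p)\mapsto(R,\hat pR)$ is an isomorphism of $\mathsf{SE}(3)$ onto the tangent group of $\mathsf{SO}(3)$. Multiplication, inversion and the exponential of the tangent group are the tangent maps of those of $\mathsf{SO}(3)$.

The same holds for $\operatorname{Log}$ when the rotation angle $\vartheta$ is less than $\pi$. Indeed, the tangent map of $\operatorname{Log}$ yields a logarithm in $\mathfrak{se}(3)$ with eigenvalues $0,0,\pm\mathrm i\vartheta$, which is the principal one.

The closed loop on $\mathsf{SE}(3)$ is therefore the tangent map of the closed loop on $\mathsf{SO}(3)$. The tangent component of $E_{1j}$ has Frobenius norm $\sqrt2\,|p_j-p_1|$. The set $\mathcal C$ of Theorem 2 now has the required properties, and the last assertion follows by scaling $\xi$. ∎

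## 9 Future Research

Our proof gives no explicit bound on $N_0$, and the trapping regions may have very small volume. It would be useful to find the smallest chaotic network on $\mathsf{SO}(3)$. The construction also relies on a common order of multiplication, whereas [1] allows each agent its own order, and we do not know whether some choice of orders excludes chaos. Finally, noncompact simple groups require another argument. On $\mathsf{SL}(2,\mathbb R)$, the adjoint operators preserve a proper convex cone, so Lemma 1 fails.

## Appendix

*Proof of Lemma 3.* Let $\Sigma_a\subset\mathfrak g^n$ be the orthogonal complement of the tangent space to the $\operatorname{Ad}$-orbit of $z^a$. Let $D$ be the disjoint union of the closed unit balls of the $\Sigma_a$. For $\rho>0$, a word defines an element of the Banach algebra $C^r(D,\mathbb C^{q\times q})$ by
$$
w_\beta(t):=W_\beta(z^a+\rho t),\qquad t\in\Sigma_a,\quad|t|\le1.
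$$
Let $S$ be the closure of the set of these elements. It is a semigroup of $\mathsf G$-valued functions. We show that, for small $\rho$, it contains $\exp C^\infty(D,\mathfrak g)$.

We use two observations.

**(O1)** Given $\gamma\in\mathsf G$ and a tolerance, there is a word $\beta$, containing every letter, such that $w_\beta$ is within that tolerance of the constant $\gamma$ in $C^r(D)$ for all sufficiently small $\rho$. This follows from admissibility, which permits any fixed prefix.

**(O2)** Let $\Theta(p,\zeta)$ be a $C^1$ map between Banach spaces, with $\Theta(p,0)\equiv0$ and $\partial_\zeta\Theta(p_0,0)=0$. Then $\|\Theta(p,\zeta)\|\le\frac12\|\zeta\|$ near $(p_0,0)$.

We apply (O1) only finitely many times, with tolerances independent of $\rho$, $F$ and $\eta$.

*Step 1: $S$ is a group.* By Lemma 1, choose $\gamma_1,\dots,\gamma_k$ with $\sum_i\operatorname{Ad}(\gamma_i)=-2I$. For $\mathsf G$-valued functions $h_i$ near $\gamma_i$, define
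$$
\Gamma(x):=x\Big(\prod_{i=1}^kh_ixh_i^{-1}\Big)x.
$$
When $h_i=\gamma_i$, the map $\zeta\mapsto\operatorname{Log}\Gamma(e^\zeta)$ on $C^r(D,\mathfrak g)$ has derivative $2I+\sum_i\operatorname{Ad}(\gamma_i)=0$ at zero. By (O2), the iterates $\Gamma^l(x)$ tend to $I$ whenever the $h_i$ are close enough to the $\gamma_i$ and $x$ is close enough to $I$.

By (O1), choose word functions $w_1,\dots,w_{k+1}$, each containing every letter, such that $h_i:=w_1\cdots w_i$ and $x_0:=h_kw_{k+1}$ meet these requirements. If $x=h_kx'$ with $x'\in S$, then the inverses cancel:
$$
\Gamma(x)=x\,w_1x\,w_2x\cdots w_kx\,x'\in h_kS.
$$
Therefore $h_k^{-1}=\lim_lh_k^{-1}\Gamma^l(x_0)\in S$, and $I\in S$. For a one-letter word function $g$, write $h_k=g'gg''$ with $g',g''\in S$. Then $g^{-1}=g''h_k^{-1}g'\in S$. Thus $S$ is the closure of a group, and so is a group.

*Step 2: $S$ contains square roots near $I$.* Choose new elements $\gamma_i$ with $\sum_i\operatorname{Ad}(\gamma_i)=\frac12I$, and use (O1) to choose $h_i\in S$ close to them. Given $e^\xi\in S$ with $\xi$ small, define a sequence in $S$ by
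$$
x_0:=I,\qquad x_{l+1}:=x_l\prod_ih_i\,x_l^{-2}e^\xi\,h_i^{-1}.
$$
Write $x_l=e^{\xi/2}e^{\zeta_l}$. Then $\zeta_0=-\xi/2$ and $\zeta_{l+1}=\Theta(h,\xi,\zeta_l)$, where $\Theta$ is analytic and $\Theta(h,\xi,0)=0$. Its derivative in $\zeta$ at $(\gamma,0,0)$ is $I-2\sum_i\operatorname{Ad}(\gamma_i)=0$. By (O2), $\zeta_l\to0$ for all $\xi$ in a ball whose radius is independent of $\rho$. Hence $e^{\xi/2}\in S$. By iteration and closedness, $e^{t\xi}\in S$ for all real $t$.

Define
$$
\mathfrak s:=\{\xi\in C^r(D,\mathfrak g):e^{t\xi}\in S\text{ for all }t\in\mathbb R\}.
$$
By the Lie product formula, $\mathfrak s$ is a closed linear subspace. It is invariant under $\operatorname{Ad}(S)$. Applying (O1) to the exponentials of a sufficiently small basis of $\mathfrak g$, we obtain $\xi_1,\dots,\xi_m\in\mathfrak s$ that are smooth and form a basis of $\mathfrak g$ at every point of $D$.

*Step 3: $\mathfrak s$ is invariant under multiplication by traces.* Let $\mathcal R$ be the set of $R\in C^r(D,\operatorname{End}\mathfrak g)$ with $R\mathfrak s\subset\mathfrak s$. It is a closed real algebra containing $\operatorname{Ad}(S)$. By (4), there are constants $h_1,\dots,h_k\in\mathsf G$ for which the operator
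$$
R\mapsto\frac1k\sum_{i=1}^k\operatorname{Ad}(h_i)R\operatorname{Ad}(h_i)^{-1}
$$
has norm at most $1/4$ on traceless functions. By (O1), we can replace them with elements of $S$ while keeping this norm at most $1/2$.

The resulting operator preserves $\mathcal R$, preserves traceless functions and fixes scalar functions. Its iterates therefore converge on $R$ to $(\operatorname{tr}R)I/m$. Hence the closed unital algebra
$$
\mathcal F:=\{\varphi\in C^r(D,\mathbb R):\varphi\,\mathfrak s\subset\mathfrak s\}
$$
contains $\operatorname{tr}\operatorname{Ad}(w_\beta)$ for every word $\beta$.

*Step 4: traces provide coordinates on $D$.* Put $\varphi_\beta:=\operatorname{tr}\operatorname{Ad}(W_\beta)$. These functions separate the points $z^a$, by admissibility and because $\operatorname{tr}\operatorname{Ad}$ is not constant. We claim that, if $t\in\Sigma_a$ and $D\varphi_\beta(z^a)t=0$ for all $\beta$, then $t=0$.

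Let $A_\beta:=\operatorname{Ad}(W_\beta(z^a))$, and let $A_\beta'$ be its derivative in the direction $t$. The linear span $\mathcal A$ of the pairs $(A_\beta,A_\beta')$ is an algebra under
$$
(A,A')(\tilde A,\tilde A')=(A\tilde A,\;A'\tilde A+A\tilde A').
$$
Its first projection is onto $\operatorname{End}\mathfrak g$, and all its second components are traceless. Thus $\{A':(0,A')\in\mathcal A\}$ is a proper two-sided ideal of $\operatorname{End}\mathfrak g$, hence zero. It follows that $\mathcal A$ is the graph of a derivation of $\operatorname{End}\mathfrak g$. Every such derivation is inner, so $A_\beta'=[Z,A_\beta]$ for some $Z$ independent of $\beta$.

For a letter $b$, let $g_b:=e^{z_b^a}$, and write its derivative in the direction $t$ as $\zeta_bg_b$. Then
$$
\operatorname{ad}\zeta_b=Z-\operatorname{Ad}(g_b)Z\operatorname{Ad}(g_b)^{-1}.
$$
Orthogonal projection onto $\operatorname{ad}\mathfrak g$ commutes with these conjugations. If it sends $Z$ to $\operatorname{ad}x$, then $\zeta_b=x-\operatorname{Ad}(g_b)x$. Thus $\zeta_bg_b=xg_b-g_bx$, which is also the derivative of $\exp$ at $z_b^a$ in the direction $[x,z_b^a]$. Since $\exp$ is nonsingular there, $t_b=[x,z_b^a]$ for every $b$. So $t$ is tangent to the orbit, and $t=0$.

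Consequently, finitely many $\varphi_\beta$ separate the $z^a$ and have jointly injective differential on each $\Sigma_a$. For small $\rho$, they embed a neighbourhood of $D$ in a Euclidean space. Every smooth function on $D$ is then a smooth function of these traces, and hence, by the Weierstrass theorem, a $C^r$ limit of polynomials in them. Thus $\mathcal F\supset C^\infty(D,\mathbb R)$. Multiplying $\xi_1,\dots,\xi_m$ by such functions gives $\mathfrak s\supset C^\infty(D,\mathfrak g)$.

*Step 5: extension from $D$.* Fix $\rho$ small enough for Steps 1–4. Given $F$, let $\xi(t):=F(z^a+\rho t)$. Then $w_{(1,\dots,n)}^{-1}e^\xi\in S$, so $e^\xi$ is a $C^r(D)$ limit of word functions that begin with $1,\dots,n$.

The map $(g,t)\mapsto\operatorname{Ad}(g)(z^a+\rho t)$ from $\mathsf G\times\Sigma_a$ to $\mathfrak g^n$ is a submersion at $(I,0)$. It therefore has a smooth section $z\mapsto(g(z),t(z))$, with $|t(z)|<1$, near some closed ball centred at $z^a$. On this ball, equivariance gives
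$$
W_\beta(z)-e^{F(z)}=g(z)\big(w_\beta(t(z))-e^{\xi(t(z))}\big)g(z)^{-1}.
$$
Thus convergence in $C^r(D)$ implies $C^r$ convergence on the ball. Let $\mathcal O_a$ be the union of the images of this ball under $\operatorname{Ad}(\mathsf G)$. Since this compact group acts by linear isometries, the convergence holds in $C^r(\mathcal O_a)$. The sets $\mathcal O_a$ depend on neither $F$ nor $\eta$. ∎
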